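# Causal Regularization from a Single Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor Regression gives linear predictors that are optimal under bounded interventions on an exogenous variable, the anchor. When the anchor is hidden, Oberst et al. (2021) recover this guarantee from two full-rank proxies. We determine exactly when the second proxy can be weakened or dropped. A closed-form regularizer, built from pairs of observations, recovers the full guarantee whenever a certain subspace is trivial. This covers the two-proxy theorem. It also covers one full-rank proxy of any bounded anchor, or of any non-Gaussian scalar anchor. When the subspace is nontrivial, there are noise distributions under which no method identifies the worst-case loss. We then remove the rank condition: for every light-tailed anchor, of any dimension, one scalar proxy suffices for almost every loading vector. We give a root-$n$ estimator in the full-rank case, and matching minimax bounds in the scalar case.

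## 1 Introduction

A predictor can fail at test time because the distribution of an unrecorded variable has changed. Anchor Regression (Rothenhäusler et al., 2021) models such a change as an intervention on an anchor $A$. It protects against the change by penalizing the part of the residual variance that $A$ explains.

Oberst et al. (2021) study this penalty when only noisy proxies of $A$ are recorded. Substituting one proxy for $A$ gives a smaller robustness set of unknown size. Their main result is that two proxies, each an invertible linear image of $A$ plus independent noise, restore the original set. They also give an example, with a Gaussian anchor, in which one proxy cannot do so. We ask how far this obstruction extends.

**Conceptual example**: Let $A$ be scalar, with proxy $W=A+\epsilon_W$, and let a predictor have residual $R=bA+\eta$. The penalty is $b^2\operatorname{Var}(A)=b\operatorname{Cov}(R,W)$, so it is enough to find $b$. Draw two observations, and put $S=W_1+W_2$ and $\dot R=(R_1-R_2)/\sqrt2$, and similarly for $\dot W,\dot A$. Exchanging the two measurement errors leaves $S$ unchanged. Hence, with $m(S)=\mathbb E[\dot A^2\mid S]$,
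$$\mathbb E[\dot R\dot W\mid S]=b\,m(S),\qquad \mathbb E[\dot R^2\mid S]=b^2m(S)+\operatorname{Var}(\eta).$$
If $b\ne0$, these two observable quantities trace a line of slope $b$, unless $m$ is constant. That exception occurs only for Gaussian $A$.

**Beyond one dimension**: The scalar phenomenon goes back to Geary (1942) and Reiersøl (1950). In higher dimensions, the coordinates of the anchor may be dependent, as may those of each noise vector. Ruling out Gaussian linear combinations of $A$ is then neither necessary nor sufficient. We make two contributions.

- *An exact criterion* (Section 3): With one full-rank proxy and an optional second proxy of any rank, we characterize the predictors whose worst-case loss is identified for all noise distributions. Only second moments are needed, and the dimension of $A$ may be unknown.
- *Scalar proxies* (Section 4): We give a formula for the worst-case loss from a one-dimensional proxy of a multivariate anchor. We show that it applies generically to light-tailed anchors, and determine minimax rates for bounded anchors.

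## 2 Preliminaries

### 2.1 Notation

We write $\Sigma_V$ and $\Sigma_{VW}$ for covariance and cross-covariance matrices, and $\phi_V$ for a characteristic function. The norm $\|\cdot\|$ is the Euclidean or operator norm. The adjoint and pseudoinverse of $F$ are $F^*$ and $F^+$. We call $A$ *light-tailed* if $\mathbb E e^{c\|A\|^2}<\infty$ for every $c>0$. Bounded anchors, including categorical ones, are light-tailed. Proofs appear in the supplement.

### 2.2 Linear structural causal model

We use the model of Oberst et al. (2021), with covariates $X$, a scalar target $Y$, hidden variables $H$, and a hidden anchor $A\in\mathbb R^{d_A}$.

**Assumption 1** (Linear SCM). With $\operatorname{Id}-B$ and $\Sigma_A$ invertible,
$$\begin{pmatrix}X\\Y\\H\end{pmatrix}:=B\begin{pmatrix}X\\Y\\H\end{pmatrix}+M_AA+\epsilon .$$

**Assumption 2** (Proxies). We observe $W:=\beta_W^\top A+\epsilon_W$ and $Z:=\beta_Z^\top A+\epsilon_Z$. The four vectors $A,\epsilon,\epsilon_W,\epsilon_Z$ are jointly independent, centered and square integrable.

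The matrix $\beta_Z$ is unrestricted. The single-proxy setting is $\beta_Z=0$, where $Z$ can be omitted. Solving the SCM for $V=(X^\top,Y)^\top$ gives
$$V=GA+\xi,$$
where $\xi$ is a linear function of $\epsilon$. Every pair $(G,\xi)$ arises in this way, for instance with $B=0$. Put
$$K:=G\Sigma_AG^\top,\qquad r_\gamma:=(-\gamma^\top,1)^\top,\qquad \ell_{LS}(\gamma):=r_\gamma^\top\Sigma_Vr_\gamma .$$

### 2.3 Distributional robustness with two proxies

For $\lambda\ge-1$, let $C_A(\lambda)$ be the set of random vectors $\nu$, independent of the noise, with $\mathbb E[\nu\nu^\top]\preceq(1+\lambda)\Sigma_A$. Under $do(A:=\nu)$ the residual is $r_\gamma^\top(G\nu+\xi)$. The worst-case loss is therefore
$$\ell^*(\gamma,\lambda):=\sup_{\nu\in C_A(\lambda)}\mathbb E_{do(A:=\nu)}[(Y-\gamma^\top X)^2]=\ell_{LS}(\gamma)+\lambda\,r_\gamma^\top Kr_\gamma .\tag{1}$$
The *excess loss* of $\gamma$ is $\ell^*(\gamma,\lambda)-\min_{\gamma'}\ell^*(\gamma',\lambda)$.

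In this notation, Theorem 2 of Oberst et al. (2021) says that $K$ can be replaced in (1) by $\Sigma_{VW}\Sigma_{ZW}^{-1}\Sigma_{ZV}$, provided that both $\beta_W$ and $\beta_Z$ are square and invertible.

## 3 Distributional robustness with one full-rank proxy

In this section we keep a rank condition on $W$ only.

**Assumption 3.** The matrix $\beta_W\in\mathbb R^{d_A\times d_W}$ has rank $d_A$.

A quantity is *identified* if it takes the same value in all models, of any anchor dimension, that satisfy Assumptions 1–3 and produce the given law of $(V,W,Z)$.

### 3.1 Robustness from pairs of observations

Take two independent observations. As in the example, let $S=W_1+W_2$, and let a dot denote a difference divided by $\sqrt2$. For $t\in\mathbb R^{d_W}$, define
$$\zeta(t):=\Big(\big(e^{it^\top S}-\mathbb Ee^{it^\top S}\big)\dot V,\ \ e^{it^\top S}\dot Z\Big).$$
This random function takes the place of the second proxy. Let $\mu$ be the standard Gaussian measure on $\mathbb R^{d_W}$, and regard $L^2(\mu;\mathbb C^{d_V+d_Z})$ as a real Hilbert space. Define linear maps from $\mathbb R^{d_W}$ and $\mathbb R^{d_V}$ into this space by
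$$F_Wu:=\mathbb E[(u^\top\dot W)\zeta],\qquad F_Vr:=\mathbb E[(r^\top\dot V)\zeta].$$

**Definition 1** (Paired Anchor Regression).
$$\ell_{\rm pair}(\gamma,\lambda):=\ell_{LS}(\gamma)+\lambda\,r_\gamma^\top\Sigma_{VW}F_W^+F_V\,r_\gamma .$$

This objective depends only on the observed law. Replacing $\mu$ by a point mass at zero gives the cross-proxy objective of Oberst et al. (2021).

To state the guarantee, let $\Sigma_A(\theta):=-\nabla^2\log\phi_A(\theta)$. This matrix is defined for $\theta$ near zero, and $\Sigma_A(0)=\Sigma_A$.

**Definition 2** (Gaussian subspace). Let $\mathcal N$ be the space of $a\in\mathbb R^{d_A}$ such that, for all $\theta$ in some neighborhood of zero,
$$G\Sigma_A(\theta)a=G\Sigma_Aa\qquad\text{and}\qquad\beta_Z^\top\Sigma_A(\theta)a=0 .$$
The Gaussian subspace is $\mathcal G:=G\Sigma_A\mathcal N\subseteq\mathbb R^{d_V}$.

For $a\in\mathcal N$, the variable $a^\top A$ is invisible to $Z$. It interacts with $V$ only through a covariance, as it would in a Gaussian model. The space $\mathcal G$ collects these covariances.

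**Theorem 1.** *Under Assumptions 1–3, for all $\lambda\ge-1$ and all $\gamma$ with $r_\gamma\perp\mathcal G$, the worst-case loss is identified, and*
$$\ell_{\rm pair}(\gamma,\lambda)=\sup_{\nu\in C_A(\lambda)}\mathbb E_{do(A:=\nu)}[(Y-\gamma^\top X)^2].$$
*If $\mathcal G=\{0\}$, this holds for every $\gamma$, and $K=\Sigma_{VW}F_W^+F_V$.*

The proof also shows that $\mathcal G$ is determined by the observed law. The next result lists cases in which it is trivial.

**Proposition 1.** *Each of the following implies $\mathcal G=\{0\}$.*

*(a) $\beta_Z$ has rank $d_A$.*

*(b) $A$ is light-tailed.*

*(c) $G$ has rank $d_A$, and $a^\top A$ is non-Gaussian for every $a\neq0$.*

*(d) $\mathbb E\|A\|^3<\infty$, and $\mathbb E[(r^\top GA)AA^\top]$ is invertible for some $r$.*

Case (a) contains the two-proxy theorem. Cases (b)–(d) need no second proxy.

Non-Gaussianity alone does not make $\mathcal G$ trivial. Let $A=(E_1+N,E_2+N)^\top$, where $E_1,E_2$ are uniform on $[-1,1]$, $N$ is standard Gaussian, and all three are independent. No nonzero linear combination of $A$ is Gaussian, but $\Sigma_A(\theta)_{12}\equiv1$. If $\beta_Z=0$ and $G=ge_1^\top$, then $g\in\mathcal G$.

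### 3.2 Necessity of the condition

**Theorem 2.** *Fix a law of $A$ and matrices $G,\beta_W,\beta_Z$ as in Assumptions 1–3, and let $c\in\mathcal G$. There are noise distributions for this model, and a second model satisfying Assumptions 1–3 with the same $d_A,\beta_W,\beta_Z$, such that the two laws of $(V,W,Z)$ coincide and*
$$K'=K+cc^\top .$$

The two worst-case losses differ by $\lambda(c^\top r_\gamma)^2$. Thus, for $\lambda\neq0$,
$$\ell^*(\gamma,\lambda)\text{ is identified for all noise distributions}\iff r_\gamma\perp\mathcal G .$$
In particular, $\mathcal G=\{0\}$ is the weakest condition on the anchor and the loadings that can replace invertibility of $\beta_Z$.

### 3.3 Estimation

Split $n$ i.i.d. observations into $\lfloor n/2\rfloor$ pairs. Replace the expectations defining $\zeta,F_W,F_V$ by averages over pairs, and set
$$\hat\Gamma:=(\hat F_W^*\hat F_W+n^{-1}\operatorname{Id})^{-1}\hat F_W^*\hat F_V .$$
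Let $\hat K$ be the symmetric part of $\hat\Sigma_{VW}\hat\Gamma$. All entries are finite sums, because $\int e^{it^\top x}d\mu(t)=e^{-\|x\|^2/2}$. Neither $d_A$ nor the rank of $F_W$ has to be estimated.

**Proposition 2.** *Suppose that Assumptions 1–3 hold, $\mathcal G=\{0\}$, and $(V,W,Z)$ has finite fourth moments. Then $\|\hat K-K\|=O_P(n^{-1/2})$. If $\lambda\ge0$ and $\Sigma_X\succ0$, the minimizer of $r_\gamma^\top(\hat\Sigma_V+\lambda\hat K)r_\gamma$ exists with probability tending to one and has excess loss $O_P(n^{-1})$.*

## 4 Scalar proxies: Removing the rank condition

We now drop Assumption 3 and the proxy $Z$. Only $V$ and a scalar $W=U+\epsilon_W$ are observed, where $U=\beta^\top A$ and $d_A$ is arbitrary.

### 4.1 Robustness with a scalar proxy

Some condition is needed, since an independent coordinate of $A$ that does not enter $U$ cannot be told apart from noise. Let $\operatorname{Cov}_t$ denote covariance after reweighting by $e^{tU}/\mathbb Ee^{tU}$.

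**Assumption 4** (Localization). For all $t\ge0$ we have $\mathbb E[(1+\|A\|^2)e^{tU}]<\infty$, and
$$\omega(T):=\min_{0\le t\le T}\operatorname{tr}\operatorname{Cov}_t(A)\longrightarrow0\quad\text{as }T\to\infty .$$

**Proposition 3.** *(a) For every light-tailed $A$, Assumption 4 holds for Lebesgue-almost every $\beta$. If $\|A\|\le1$, the average of $\omega(T)$ over unit vectors $\beta$ is at most $d_A/T$.*

*(b) Suppose $A\ge a_0$ coordinatewise, for a point $a_0$ in its support. Then Assumption 4 holds whenever all entries of $\beta$ are negative.*

Part (b) allows heavy tails. Positive loadings are handled by using $-W$.

For real $y$ near zero, consider the observable matrix
$$Q(iy):=\frac{\mathbb E[VV^\top e^{iyW}]}{\phi_W(y)}-\frac{\mathbb E[Ve^{iyW}]\,\mathbb E[Ve^{iyW}]^\top}{\phi_W(y)^2}.$$

**Theorem 3.** *Under Assumptions 1, 2 and 4, there is a unique meromorphic function $Q$ on $\{\operatorname{Re}z>0\}$ that extends continuously to these boundary values near zero. It has no poles on $(0,\infty)$. For all $\gamma$ and all $\lambda\ge-1$,*
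$$\ell^*(\gamma,\lambda)=(1+\lambda)\,\ell_{LS}(\gamma)-\lambda\inf_{t\ge0}r_\gamma^\top Q(t)\,r_\gamma .$$

If $\epsilon_W$ has all exponential moments, $Q(t)$ is simply the covariance of $V$ after reweighting by $e^{tW}$.

### 4.2 Minimax rates

Fix $d_X$, $\lambda>0$ and $L\ge1$. Let $\mathcal M$ be the class of scalar-proxy models, with any $d_A$, that satisfy Assumptions 1 and 2 and
$$\|A\|,\|\beta\|,\|G\|\le1,\qquad\mathbb E\|\xi\|^4\le L,\qquad\mathbb E\epsilon_W^2\le L,\qquad\Sigma_X\succeq L^{-1}\operatorname{Id}.$$
We consider two subclasses.

- In $\mathcal M_\alpha$, where $\alpha>0$, we have $\omega(T)\le LT^{-\alpha}$ for all $T\ge1$.
- In $\mathcal M_{\rm fin}$, the anchor takes at most $L$ values. One value $a_*$ has probability at least $1/L$, and $\beta^\top(a_*-a)\ge1/L$ for every other value $a$.

**Theorem 4.** *The following hold for all large $n$, with constants depending only on $d_X,\lambda,L$ and, in (b), on $\alpha$.*

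*(a) There are an estimator $\hat K$ and numbers $T_n\asymp\log n/\log\log n$ such that, for every model in $\mathcal M$,*
$$\big(\mathbb E\|\hat K-K\|^2\big)^{1/2}\le\omega(T_n)+Ce^{-T_n}.$$

*(b) Let $L\ge L_0(d_X,\alpha)$. Over $\mathcal M_\alpha$, the minimax mean squared error for $K$ and the minimax expected excess loss both have order*
$$\Big(\frac{\log\log n}{\log n}\Big)^{2\alpha}.$$

*(c) Over $\mathcal M_{\rm fin}$, both are $O(1/n)$.*

The estimator in (a) attains the rate in (b) without knowing $\alpha$. By Proposition 3, for any fixed anchor in the unit ball, the bound in (a) is $O(d_A\log\log n/\log n)$ on average over unit loadings.

## 5 Discussion and related work

We have shown that, given one full-rank proxy, a second is needed only to remove the subspace $\mathcal G$. Other extensions of Anchor Regression use observed anchors or environments to cover more general interventions (Shen et al., 2023), rare shifts (Londschien, 2026), or partially identified risks (Kostin et al., 2025). Yang et al. (2026) reweight a single distribution according to the prediction, which protects against a different class of shifts. Single proxies have been used to identify causal effects through higher moments (Kivva et al., 2023) or a known error mechanism (Vollmer et al., 2026).

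Section 3 is closest to the errors-in-variables literature. Ben-Moshe (2021) extends Reiersøl's theorem to several regressors, with errors that are mutually independent or jointly Gaussian. There, non-identification requires a Gaussian linear combination of the regressors. We allow arbitrary dependence inside each noise vector and target $K$, and the example after Proposition 1 shows that the obstruction is then different. It is a local form of the $Q$-independence of Kagan and Székely (2016). Hessians of log characteristic functions are used by Yeredor (2000), by Ben-Moshe (2021), and by Podosinnikova et al. (2016), who treat two views of independent latent sources. The function $\zeta$ draws on Lukacs's (1942) characterization of the normal law and on the constructed instruments of Lewbel (2012).

Section 4 is closest to Gassiat et al. (2022), who extend the finite-support results of Gassiat and Rousseau (2016). They identify a two-block signal under unknown noise, assuming a Laplace transform of order less than two and a condition on its complex zeros. Applied to $(GA,U)$, their theorem already identifies $K$ under those hypotheses. We add an explicit formula, a condition that holds at almost every loading for every light-tailed anchor, a heavy-tailed class, and minimax rates for robust prediction. The formula is a form of identification at infinity (Chamberlain, 1986), and covariance reduction by random tilts appears in Eldan (2020). Our rate proofs use polynomial extrapolation as in Meister (2007) and moment matching as in Cai and Low (2011).

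Several limitations remain. Theorem 2 chooses the noise, so particular noise laws may still permit identification when $\mathcal G\ne\{0\}$. Proposition 2 is not uniform over anchors that approach a Gaussian law. Assumption 4, like a rank condition, excludes anchor components that the proxy does not see, and the data cannot verify this. The estimators in Theorem 4 are not claimed to be computationally efficient.

# Supplementary Materials

Section A gives auxiliary results. Sections B and C prove the results of Sections 3 and 4.

## A Auxiliary results

Under Assumption 3, fix $\Gamma$ with $\beta_W\Gamma=G^\top$. Then
$$K=\Sigma_{VW}\Gamma,\qquad V-\Gamma^\top W=\xi-\Gamma^\top\epsilon_W.\tag{2}$$

**Proposition A1.** *Under Assumptions 1–3, $F_V=F_W\Gamma$. Moreover, for $a=\beta_Wu$ and $t$ near zero,*
$$(F_Wu)(t)=\phi_W(t)^2\Big(G\big(\Sigma_A(\beta_Wt)-\Sigma_A\big)a,\ \ \beta_Z^\top\Sigma_A(\beta_Wt)a\Big).\tag{3}$$

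*Proof.* Exchanging the two copies of $\epsilon_W$ preserves the joint law, fixes $\zeta$, and changes the sign of $\dot\epsilon_W$. Hence $\mathbb E[\zeta(t)\dot\epsilon_W^\top]=0$.

The vector $\dot\xi$ is centered and independent of $(S,\dot A,\dot Z)$. So the second block of $\mathbb E[\zeta(t)\dot\xi^\top]$ is zero, and the first is $\mathbb E[e^{it^\top S}-\mathbb Ee^{it^\top S}]\,\Sigma_\xi=0$. With (2), this gives $F_V=F_W\Gamma$.

We also obtain $F_Wu=\mathbb E[(a^\top\dot A)\zeta]$. The terms of $\zeta$ containing $\dot\xi$ or $\dot\epsilon_Z$ do not contribute, by independence. For $\theta=\beta_Wt$,
$$\mathbb E[e^{it^\top S}\dot A\dot A^\top]=\phi_{\epsilon_W}(t)^2\Big(\phi_A(\theta)\mathbb E[AA^\top e^{i\theta^\top A}]-\mathbb E[Ae^{i\theta^\top A}]\mathbb E[Ae^{i\theta^\top A}]^\top\Big)=\phi_W(t)^2\Sigma_A(\theta).$$
Since $\mathbb Ee^{it^\top S}=\phi_W(t)^2$, (3) follows. ∎

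**Proposition A2.** *Suppose $a^\top\Sigma_A(\theta)a=1$ for all $\theta$ near zero. Then $a^\top A$ is standard Gaussian, and $\Sigma_A(\theta)a=\Sigma_Aa$ near zero.*

*Proof.* Put $N=a^\top A$ and $h(\theta)=-a^\top\nabla\log\phi_A(\theta)$. The function $h$ is $C^1$, and $h(0)=0$. Integrating the hypothesis twice gives, for small $\theta$ and small real $x$,
$$\mathbb Ee^{i\theta^\top A+ixN}=\phi_A(\theta)e^{-xh(\theta)-x^2/2}.$$
At $\theta=0$, this shows that $N$ has the standard Gaussian moments, so it is standard Gaussian. Both sides are therefore entire in $x$, and the identity holds for all $x$. By uniqueness of Fourier transforms,
$$\mathbb E[e^{i\theta^\top A}\mid N]=\phi_A(\theta)e^{ih(\theta)N+h(\theta)^2/2}.$$
The left side is bounded and $N$ has full support, so $h(\theta)$ is real.

Let $J_\theta=e^{i\theta^\top A-ih(\theta)N}$, which has modulus one. Its conditional mean given $N$ is a constant that tends to $1$ as $\theta\to0$. For small $\theta$ we thus have, almost surely,
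$$\mathbb E\big[|J_\theta-1|\bigm|N\big]\le\big(2-2\operatorname{Re}\mathbb E[J_\theta\mid N]\big)^{1/2}\le1/3 .$$
Now $J_\theta J_{\theta'}\overline{J_{\theta+\theta'}}=e^{i\delta N}$, where $\delta=h(\theta+\theta')-h(\theta)-h(\theta')$. The triangle inequality and conditioning on $N$ give $|e^{i\delta N}-1|\le1$ almost surely. This forces $\delta=0$.

Differentiating in $\theta'$ at zero gives $\nabla h(\theta)=\nabla h(0)$. Finally, $\nabla h(\theta)=\Sigma_A(\theta)a$. ∎

**Proposition A3.** *Let $\lambda\ge0$, $\Sigma_X\succeq\sigma\operatorname{Id}$ with $\sigma>0$, and $J=\Sigma_V+\lambda K$. For symmetric $\hat J$, let $\hat\gamma$ minimize $r_\gamma^\top\hat Jr_\gamma$ over a ball $\|\gamma\|\le\rho$ that contains the minimizer $\gamma^*$ of $\ell^*$. Then the excess loss of $\hat\gamma$ is at most $4(1+\rho^2)\|\hat J-J\|^2/\sigma$.*

*Proof.* The excess loss $e$ is at least $\sigma\|\hat\gamma-\gamma^*\|^2$. By optimality of $\hat\gamma$,
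$$e\le(r_{\hat\gamma}-r_{\gamma^*})^\top(J-\hat J)(r_{\hat\gamma}+r_{\gamma^*})\le2\sqrt{1+\rho^2}\,\|\hat J-J\|\,\|\hat\gamma-\gamma^*\|.$$
Combining the two bounds gives the claim. ∎

We will also use a bound on $\Lambda(\theta):=\log\mathbb Ee^{\theta^\top A}$. If $A$ is light-tailed, then
$$0\le\Lambda(\theta)=o(\|\theta\|^2)\quad\text{as }\|\theta\|\to\infty.\tag{4}$$
The lower bound is Jensen's inequality. The upper bound follows from $\theta^\top A\le c\|A\|^2+\|\theta\|^2/(4c)$, with $c$ arbitrarily large.

## B Proofs for Section 3

**Proof of Theorem 1.** The map $\beta_W$ is onto $\mathbb R^{d_A}$, and hence open. By (3), $F_Wu$ vanishes near zero if and only if $\beta_Wu\in\mathcal N$. Since $\Sigma_{VW}=G\Sigma_A\beta_W$,
$$\mathcal G=\Sigma_{VW}\{u:F_Wu\text{ vanishes near }0\}.$$
So $\mathcal G$ is determined by the observed law. Each $F_Wu$ is continuous and $\mu$ has full support, so also $\Sigma_{VW}\ker F_W\subseteq\mathcal G$.

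By (2) and Proposition A1,
$$K-\Sigma_{VW}F_W^+F_V=\Sigma_{VW}(\operatorname{Id}-F_W^+F_W)\Gamma .$$
The middle factor projects onto $\ker F_W$, so every column of this matrix lies in $\mathcal G$. Both formulas follow, using (1). Any other model with the same observed law has the same $\mathcal G$ and the same $\ell_{\rm pair}$, which proves identification. ∎

**Proof of Proposition 1.** Let $a\in\mathcal N$.

(a) Taking $\theta=0$ gives $\beta_Z^\top\Sigma_Aa=0$, so $a=0$.

(b) Let $g$ be a column of $G^\top$. The function $m(z)=\mathbb Ee^{z^\top A}$ is entire. The identity
$$g^\top(m\nabla^2m-\nabla m\nabla m^\top)a=m^2\,g^\top\Sigma_Aa$$
holds at $z=i\theta$ for all small real $\theta$, and hence everywhere. Thus $g^\top\nabla^2\Lambda\,a=g^\top\Sigma_Aa$ on $\mathbb R^{d_A}$. Integrating gives
$$\Lambda(xa+xg)-\Lambda(xa)-\Lambda(xg)=x^2g^\top\Sigma_Aa .$$
By (4), $g^\top\Sigma_Aa=0$. Hence $G\Sigma_Aa=0$.

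(c) Since $G$ is injective, $a^\top\Sigma_A(\theta)a$ is constant near zero. If $a\neq0$, Proposition A2 applied to a multiple of $a$ shows that $a^\top A$ is Gaussian, a contradiction.

(d) Differentiating $r^\top G\Sigma_A(\theta)a$ at zero gives $\mathbb E[(r^\top GA)AA^\top]a=0$, so $a=0$. ∎

**Proof of Theorem 2.** We may assume $c\ne0$. Write $c=\sqrt\kappa\,c_0$, where $\kappa>0$, $c_0=G\Sigma_Aa$, $a\in\mathcal N$ and $a^\top\Sigma_Aa=1$.

For a centered vector $T$, call $f_T(\theta)=\log\phi_T(\theta)+\frac12\theta^\top\Sigma_T\theta$ its non-Gaussian part. It is defined near zero, adds over independent sums, and vanishes for Gaussian vectors. Write $f=f_A$, and let $\mathcal R$ be the span of the columns of $G^\top$ and $\beta_Z$. By Definition 2,
$$g^\top\nabla^2f(\theta)\,a=0\qquad\text{for }g\in\mathcal R\text{ and small }\theta.\tag{5}$$

*Step 1: A projection.* We choose $v$ with $v^\top a=1$, and $s>0$, in one of two ways.

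- If $a\in\mathcal R$, take $v=\Sigma_Aa$ and $s=1/(1+\kappa)$.
- If $a\notin\mathcal R$, take $v\perp\mathcal R$ and $s=1/\kappa$.

Let $P=\operatorname{Id}-av^\top$, so that $P^2=P$, $Pa=0$ and $P^\top v=0$. We claim that, for small $\theta$ and small $g\in\mathcal R$,
$$f(\theta+g)+f(P\theta)=f(P(\theta+g))+f(\theta).\tag{6}$$

In the first case, (5) with $g=a$ and Proposition A2 give $\nabla^2f\,a=0$ near zero. Since $\nabla f(0)=0$, the function $f$ is locally constant along $a$. Hence $f\circ P=f$ near zero, and (6) follows.

In the second case, $Pg=g$. By (5), the increment $f(\theta+g)-f(\theta)$ does not change when $\theta$ moves along $a$. Moving $\theta$ to $P\theta$ gives (6).

*Step 2: The two models.* Let $N_s$ be an independent centered Gaussian variable of variance $s$. Define
$$A'=P^\top A+vN_s,\qquad G'=GP^\top+s^{-1}c_0a^\top .$$
Then $G'A'=GP^\top A+c_0N_s/s$. With $\Sigma_0=P^\top\Sigma_AP$, we have $\Sigma_{A'}=\Sigma_0+svv^\top$. This is invertible, because $Px=0$ and $v^\top x=0$ together imply $x=0$.

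Let $\tilde A,\tilde A'$ be fresh independent copies of $A,A'$, and let $N$ be an independent standard Gaussian variable. Both models use $\beta_W$ and $\beta_Z$, with the following ingredients.

| Model | Anchor | Loading of $V$ | $\xi$ | $\epsilon_W$ | $\epsilon_Z$ |
|---|---|---|---|---|---|
| First | $A$ | $G$ | $cN$ | $\beta_W^\top\tilde A'$ | $0$ |
| Second | $A'$ | $G'$ | $0$ | $\beta_W^\top\tilde A$ | $0$ |

*Step 3: The covariances agree.* Put $w=\Sigma_Aa-v$. The decomposition $A=P^\top A+v\,a^\top A$ gives
$$\Sigma_A=\Sigma_0+wv^\top+vw^\top+vv^\top .$$
If $a\in\mathcal R$, then $w=0$ and $Gv=c_0$. Otherwise $Gv=0$ and $Gw=c_0$. In both cases $\beta_Z^\top v=\beta_Z^\top w=0$, since $\beta_Z^\top\Sigma_Aa=0$. Therefore
$$G\Sigma_A=G\Sigma_0+c_0v^\top=G'\Sigma_{A'},\qquad\beta_Z^\top\Sigma_A=\beta_Z^\top\Sigma_0=\beta_Z^\top\Sigma_{A'}.$$
So $\Sigma_{VW},\Sigma_{VZ},\Sigma_{ZW}$ and $\Sigma_Z$ agree. In both models, $\Sigma_W=\beta_W^\top(\Sigma_A+\Sigma_{A'})\beta_W$. Finally,
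$$K'-K=s^{-1}c_0c_0^\top-c_0(Gv)^\top=\kappa c_0c_0^\top=cc^\top ,$$
so $\Sigma_V$ agrees as well.

*Step 4: The laws agree.* We have $f_{A'}=f\circ P$ and $PG'^\top=PG^\top$. Evaluate the non-Gaussian part of $(V,W,Z)$ at $(x,t,u)$, and put $\theta=\beta_Wt$ and $g=G^\top x+\beta_Zu$. The first model gives the left side of (6), and the second gives the right side. With Step 3, the two characteristic functions agree on a cube $[-4\delta,4\delta]^{d_V+d_W+d_Z}$ for some $\delta>0$.

In both models, add to each coordinate of $\xi,\epsilon_W,\epsilon_Z$ an independent variable with density proportional to $(\sin(\delta x)/x)^4$. This variable is centered and has finite variance, and its characteristic function vanishes outside $[-4\delta,4\delta]$. The observed characteristic functions now agree everywhere, while $K$ and $K'$ are unchanged. ∎

**Proof of Proposition 2.** Each coordinate of $\hat F_W(t)$ or $\hat F_V(t)$ is an average, or an average minus a product of two averages. Each average has variance $O(1/n)$ uniformly in $t$. In the product, one factor is bounded by one and the other does not depend on $t$. Integrating over $\mu$ shows that $\hat F_W-F_W$ and $\hat F_V-F_V$ are $O_P(n^{-1/2})$.

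The matrix $\hat\Gamma$ minimizes $\|\hat F_W\Gamma'-\hat F_V\|_{HS}^2+n^{-1}\|\Gamma'\|_{HS}^2$ over $\Gamma'$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. By Proposition A1, the value at $\Gamma'=\Gamma$ is $O_P(1/n)$. Hence $\hat\Gamma=O_P(1)$ and $\hat F_W\hat\Gamma-\hat F_V=O_P(n^{-1/2})$. It follows that
$$F_W(\hat\Gamma-\Gamma)=F_W\hat\Gamma-F_V=O_P(n^{-1/2}).$$
Since $\mathcal G=\{0\}$, the matrix $\Sigma_{VW}$ vanishes on $\ker F_W$, so $\Sigma_{VW}=\Sigma_{VW}F_W^+F_W$. Therefore
$$\hat\Sigma_{VW}\hat\Gamma-K=(\hat\Sigma_{VW}-\Sigma_{VW})\hat\Gamma+\Sigma_{VW}F_W^+F_W(\hat\Gamma-\Gamma)=O_P(n^{-1/2}).$$
With probability tending to one, the empirical objective is strictly convex and its minimizer lies in a fixed ball. Proposition A3 completes the proof. ∎

## C Proofs for Section 4

**Proof of Proposition 3.** (a) We have $\operatorname{tr}\operatorname{Cov}_t(A)=\Delta\Lambda(t\beta)$, where $\Delta$ is the Laplacian. Let $d=d_A$, and let $\mathbb E_\beta$ denote the average over the unit sphere. By the divergence theorem,
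$$\frac{T^d}{d}\,\mathbb E_\beta\,\omega(T)\le\int_0^Tt^{d-1}\mathbb E_\beta\Delta\Lambda(t\beta)\,dt=T^{d-1}\mathbb E_\beta[\beta^\top\nabla\Lambda(T\beta)].$$
If $\|A\|\le1$, then $\|\nabla\Lambda\|\le1$, which gives the bound $d/T$.

In general, convexity and (4) give $\beta^\top\nabla\Lambda(T\beta)\le\Lambda(2T\beta)/T=o(T)$, uniformly on the sphere. So $\mathbb E_\beta\,\omega(T)\to0$. Since $\omega$ is nonnegative and nonincreasing, it tends to zero for almost every direction. Rescaling $\beta$ by a positive number preserves this property.

(b) Put $D=\beta^\top(a_0-A)\ge0$. Then $\|A-a_0\|\le CD$ for a constant $C$, and the weights are proportional to the bounded variable $e^{-tD}$. For every $\delta>0$, the reweighted mean of $D^2$ is at most
$$\delta^2+e^{-t\delta/2}\,\mathbb E[D^2]/\mathbb P(D\le\delta/2).$$
The probability is positive because $a_0$ lies in the support. Let $t\to\infty$ and then $\delta\to0$. ∎

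**Proof of Theorem 3.** The functions $\mathbb Ee^{zU}$, $\mathbb E[Ae^{zU}]$ and $\mathbb E[AA^\top e^{zU}]$ are holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. The first is positive on $[0,\infty)$. So $\operatorname{Cov}_t(A)$ extends to a meromorphic function $\operatorname{Cov}_z(A)$ with no poles on that half-line.

The factor $\phi_{\epsilon_W}(y)$ cancels in the definition of $Q(iy)$. By independence,
$$Q(z)=G\operatorname{Cov}_z(A)G^\top+\Sigma_\xi\tag{7}$$
at $z=iy$ for small $y$, and (7) defines the required extension. The difference of two extensions vanishes on a boundary interval, so it is zero by Schwarz reflection and the identity theorem.

For real $t\ge0$, the matrix $\operatorname{Cov}_t(A)$ is positive semidefinite, and the infimum of its trace is zero. Hence
$$\inf_{t\ge0}r_\gamma^\top Q(t)r_\gamma=r_\gamma^\top\Sigma_\xi r_\gamma=\ell_{LS}(\gamma)-r_\gamma^\top Kr_\gamma .$$
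Substituting into (1) gives the result. ∎

**Proof of Theorem 4.** The minimizers $\gamma^*$ are uniformly bounded over $\mathcal M$, and $\mathbb E\|\hat\Sigma_V-\Sigma_V\|^2\le C/n$. By Proposition A3, it suffices for the upper bounds to estimate $\Sigma_\xi$ and set $\hat K=\hat\Sigma_V-\hat\Sigma_\xi$.

We use two standard bounds on the Legendre polynomials: $|P_j|\le1$ on $[-1,1]$, and $|P_j(z)|\le(2|z|+1)^j$ on $\mathbb C$. Both follow from Laplace's integral formula.

*Step 1: A minimum-distance fit.* Let $\bar V=(1,V^\top)^\top$, and define
$$\Phi(y)=\mathbb E[\bar V\bar V^\top e^{iyW}],\qquad\Psi(z)=\mathbb E[\bar V\bar V^\top e^{zU}],\qquad m(z)=\mathbb Ee^{zU}.$$
Put $y_0=L^{-1/2}$, and let $\|\cdot\|_2$ be the norm of $L^2[-y_0,y_0]$. The empirical version of $\Phi$ satisfies $\mathbb E\|\hat\Phi-\Phi\|_2^2\le C/n$.

Fix a sequence of models whose functions $\Phi$ are dense among those of $\mathcal M$. Select the first whose distance to $\hat\Phi$ is within $n^{-1/2}$ of the infimum, and mark its quantities with a prime. Then $\mathbb E\|\Phi'-\Phi\|_2^2\le C/n$.

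Let $D=\Psi m'-\Psi'm$. We have
$$D(iy)\,\phi_{\epsilon_W}(y)\,\phi_{\epsilon_W'}(y)=\Phi(y)\phi_{W'}(y)-\Phi'(y)\phi_W(y).$$
On $[-y_0,y_0]$, both noise characteristic functions have modulus at least $1-Ly^2/2\ge1/2$. Also, $\phi_W$ is an entry of $\Phi$. Hence $\delta:=\|D(i\,\cdot)\|_2$ satisfies
$$\mathbb E\delta^2\le C/n.\tag{8}$$

*Step 2: Extrapolation.* Let $k=\lfloor\log n/(4\log\log n)\rfloor$ and $T=T_n=y_0k/100$, with $n$ large enough that $k\ge100$. Since $|U|,|U'|\le1$, the function $D$ is entire and $\|D^{(j)}(0)\|\le C2^j$. Its Taylor polynomial $D_k$ of degree $k-1$ therefore satisfies
$$\|D(z)-D_k(z)\|\le C(2e|z|/k)^k\qquad\text{for }|z|\le k/4 .$$
Expand $x\mapsto D_k(iy_0x)$ in Legendre polynomials. By Cauchy–Schwarz, $\|D_k(z)\|\le Ck(3T/y_0)^k\|D_k(i\,\cdot)\|_2$ for $|z|\le T$. Thus
$$\sup_{0\le t\le T}\|D(t)\|\le Ck\Big(\frac{3T}{y_0}\Big)^k\Big(\delta+\Big(\frac{2ey_0}{k}\Big)^k\Big)+C\Big(\frac{2eT}{k}\Big)^k\le C(n^{1/4}\delta+e^{-k}).\tag{9}$$
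The last inequality uses $k^k\le n^{1/4}$ and $6eT/k<1/6$.

*Step 3: Proof of (a).* For real $t$, Jensen's inequality gives $m(t),m'(t)\ge1$. So the reweighted moment matrices $\Psi/m$ and $\Psi'/m'$ differ by at most $\|D(t)\|$. The reweighted means of $V$ have norm at most one. Defining $Q$ and $Q'$ by (7), we obtain $\|Q(t)-Q'(t)\|\le3\|D(t)\|$.

Let $\varepsilon=\sup_{[0,T]}\|Q-Q'\|$. By (8) and (9), $(\mathbb E\varepsilon^2)^{1/2}\le Ce^{-T}$.

Let $\hat t$ minimize $\operatorname{tr}Q'(t)$ on $[0,T]$, and set $\hat\Sigma_\xi=Q'(\hat t)$. By (7), the matrix $Q(\hat t)-\Sigma_\xi$ is positive semidefinite, with trace at most $\omega(T)+2d_V\varepsilon$. Hence
$$\|\hat\Sigma_\xi-\Sigma_\xi\|\le\omega(T)+(2d_V+1)\varepsilon .$$
This proves (a) and the upper bounds in (b).

*Step 4: Proof of (c).* Perform Step 1 within $\mathcal M_{\rm fin}$, and let $\hat\Sigma_\xi=\Sigma_\xi'$. Put $p_*=\mathbb P(A=a_*)$, $u_*=\beta^\top a_*$ and $\Psi_*=\mathbb E[\bar V\bar V^\top\mid A=a_*]$. Expanding over the atoms of the two models gives
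$$e^{-iy(u_*+u_*')}D(iy)=p_*p_*'(\Psi_*-\Psi_*')+\sum_jB_je^{-iy\mu_j},$$
for matrices $B_j$ and at most $L^2$ frequencies $\mu_j\in[1/L,4]$.

The operator $\prod_j\big(1+(i\mu_j)^{-1}\partial_y\big)$ annihilates the sum and fixes constants. Its order and coefficients are bounded in terms of $L$. Apply it, integrate against a fixed function in $C_c^\infty(-y_0,y_0)$ of integral one, and integrate by parts. This gives $\|\Psi_*-\Psi_*'\|\le C\delta$.

Since $\Sigma_\xi=\operatorname{Cov}(V\mid A=a_*)$ and the conditional means are bounded, $\|\Sigma_\xi-\Sigma_\xi'\|\le C\delta$. Now (8) proves (c).

*Step 5: An anchor for the lower bound.* Redefine $k$ as the least integer with $k!\ge4n^2$, so that $k\asymp\log n/\log\log n$. Put $\eta=k^{-\alpha/2}/2$, $p=e^{-5k}$ and $I=[-1/2,0]$. Define
$$q(u)=\sum_{j=0}^k2(2j+1)P_j(3)P_j(4u+1),\qquad\tau=\delta_{1/2}-q(u)\mathbf 1_I(u)\,du,$$
where $\delta_x$ is a point mass. By orthogonality, $\tau$ annihilates all polynomials of degree at most $k$. On $I$ we have $p|q|\le2(k+1)^27^ke^{-5k}\le1/2$.

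Let $\pi=\mathbf 1_I\,du+\frac12\delta_{1/4}$ and $\rho=\frac12(\delta_\eta+\delta_{-\eta})$. Take $\beta=e_1$, and give $A=(U,A_2)^\top$ the law
$$\pi\otimes\rho+p\,\tau\otimes\delta_\eta .$$
This is a probability measure on the unit ball. Its first two moments are those of $\pi\otimes\rho$, so it is centered with invertible covariance.

We now bound $\omega$. For $0\le t\le k$, compare with the atom of $U$ at $1/4$. The reweighted probability of $U\ne1/4$ is at most $e^{-t/4}+2pe^{t/4}\le3e^{-t/4}$. Taking $t=T/40$ gives
$$\omega(T)\le3e^{-T/160}+\eta^2\le3e^{-T/160}+(40/T)^\alpha\qquad\text{for }1\le T\le40k .$$
For $t=T\ge40k$, the reweighted probability of $A\ne(1/2,\eta)^\top$ is at most $e^{-T/4}/p\le e^{-T/8}$, so $\omega(T)\le2e^{-T/8}$. Thus $\omega(T)\le L_0T^{-\alpha}$ for all $T\ge1$, with $L_0$ independent of $n$.

*Step 6: Two close models.* Let $\epsilon_W$ be standard Gaussian, with density $\varphi$. Let $\xi_0$ be a centered Gaussian vector with unit variances, correlation $1/2$ between its first and last coordinates, and no other correlations. Both models use the anchor of Step 5:
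$$V=A_2e_1+\xi_0\qquad\text{or}\qquad V=\tilde A_2e_1+\xi_0 .$$
In the second, $\tilde A_2\sim\rho$ is independent noise, so $G=0$. For large enough $L_0(d_X,\alpha)$, both models lie in $\mathcal M_\alpha$. Their matrices $K$ are $\eta^2e_1e_1^\top$ and $0$.

The component $\pi\otimes\rho$ contributes equally to the two observed laws. Their total variation distance is therefore at most $p\|\tau*\varphi\|_1$. We have $p\,|\int u^jd\tau|\le2^{-j}$ for all $j$, so Cauchy–Schwarz gives
$$p^2\|\tau*\varphi\|_1^2\le p^2\int\frac{(\tau*\varphi)^2}{\varphi}=p^2\iint e^{uu'}d\tau(u)\,d\tau(u')=\sum_{j>k}\frac{\big(p\int u^jd\tau\big)^2}{j!}\le\frac1{k!}\le\frac1{4n^2}.$$
Hence the laws of $n$ observations are within total variation distance $1/2$.

The optimal predictors in the two models are
$$\frac{e_1}{2(1+(1+\lambda)\eta^2)}\qquad\text{and}\qquad\frac{e_1}{2(1+\eta^2)}.$$
They are at distance at least $c_\lambda\eta^2$, for some $c_\lambda>0$. In each model, the excess loss is at least the squared distance to the optimum. Le Cam's two-point argument now gives a lower bound of order $\eta^4\asymp(\log\log n/\log n)^{2\alpha}$, both for the mean squared error of $\hat K$ and for the expected excess loss. ∎
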